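# HOW MANY NEIGHBORS KEEP A NOISY CLUSTER WHOLE? A GOLDEN-RATIO LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manifold-Based Clustering (MBC) keeps an edge only if its length is at most the geometric mean of the $k$-nearest-neighbor radii of its endpoints, and counts components at $k\asymp\log n$. This gate is designed to keep clusters apart. We ask how large $k$ must be to keep each cluster *whole* under Gaussian noise of unknown size. For a manifold of codimension $c$, the answer is $k\asymp\big(n(\log n)^{c/2-1}\big)^{\sqrt5-2}$. We determine the limiting worst-case failure probability, including its constant, which depends on the dimensions but not on the shape or the sampling density. The same theorem gives the exponent $1/3$ for the mutual $k$NN graph. The worst noise is small: for MBC it is about $h^{1/\varphi}$, where $h$ is the fill distance and $\varphi$ is the golden ratio. We also find the threshold exponent at every noise level, a Poisson law for the number of false clusters, and a Fréchet law for the critical degree.

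## 1 INTRODUCTION

A neighborhood graph can miscount clusters in two ways: it can fuse two of them, or it can break one. The paper *One Cluster or Two? A Manifold-Based Approach* (henceforth OCT) analyzes fusion. It shows that no edge joins different manifold components once their offset $\Delta$ is large compared with the fill distance $h$. Its algorithm, MBC, keeps an edge $\{i,j\}$ only if
$$\|X_i-X_j\|\le\sqrt{H_iH_j},$$
where $H_i$ is the $k$NN radius of $X_i$. Component counts at two logarithmic values of $k$ then form a *bracket* for the number of clusters.

The reported brackets suggest that breakage deserves its own analysis. On two moons, OCT recovers the labels perfectly but obtains the bracket $[2,11]$. We therefore ask: *how many neighbors guarantee that the gate breaks no cluster, whatever the noise level?*

Noise-free connectivity theory suggests $\log n$, but a polynomial number is needed. Consider an outlier at distance $r$ from the edge of the data cloud, and a point on that edge. The density rises so steeply inside the cloud that both $k$NN balls reach nearly the same depth $a$. Their radii are $a+r$ and $a$, so the gate requires
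$$r^2\le a(a+r),\qquad\text{that is,}\qquad a\ge r/\varphi,\quad \varphi=\tfrac{1+\sqrt5}2 .$$
The neighborhoods must penetrate the cloud by a fixed fraction of the gap, which can take many points. This observation leads to three contributions.

1. **A universal worst-case law.** For a general class of gates, we determine the limiting probability of a false cluster, maximized over the noise level (Theorem 3.2).
2. **The noise profile.** We find the threshold exponent at every noise level, limit laws over an interval of noise exponents, and a polylogarithmic threshold at fixed noise (Theorems 3.5–3.7).
3. **Consequences for the bracket.** At logarithmic degree, both ends of the bracket can grow polynomially although the noise vanishes and $\Delta/h\to\infty$. We identify the degree that prevents this (Corollary 4.1).

## 2 BACKGROUND

*Connectivity at logarithmic degree.* For densities bounded above and below on regular compact supports, order $\log n$ neighbors connect the mutual $k$NN graph (Brito et al., 1997). For uniform planar data, the union graph has a critical constant (Balister et al., 2009), and Ball (2014) bounds the threshold of the mutual graph. Maier et al. (2009) show that logarithmic degree also suffices for noisy clusters, after low-density points and small components are deleted. We keep every point. The closest earlier obstruction is due to Chaudhuri et al. (2014). They construct a one-dimensional density whose mutual graph is disconnected unless $k$ is at least of the order of the ratio of its extreme values. We know of no earlier threshold or limit law for mutual or geometric-mean graphs on a manifold with Gaussian noise.

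*The geometric-mean gate.* The product $H_iH_j$ appears in the self-tuning kernel of Zelnik-Manor & Perona (2004). The gate itself is the continuous $k$NN graph of Berry & Sauer (2019) with scale parameter one. Their consistency theory tunes that parameter, whereas MBC fixes it and varies $k$. Shared-neighbor support goes back to Jarvis & Patrick (1973).

*Gaussian extremes.* Penrose (1998) proved that the longest nearest-neighbor link and the longest spanning-tree edge of a Gaussian sample have the same Gumbel limit, with leading term $(D-1)\log\log n/\sqrt{2\log n}$. Adler et al. (2014) describe unbounded noise through a covered core surrounded by sparse points. We borrow this picture, and the strategy of reducing connectivity to a Poisson count of isolated points. The additional task here is to handle a connection range that depends on both endpoints and on the sample, simultaneously for all noise levels.

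## 3 GEOMETRIC CLUSTER-COHESION CRITERION

Let $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_K\subset\mathbb R^D$ be a compact $C^2$ submanifold without boundary, with $K$ components, dimension $d\ge1$ and codimension $c=D-d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ with continuous positive density $q$. We observe
$$X_i=Y_i+\sigma Z_i,\qquad Y_i\sim\mu,\quad Z_i\sim N(0,I_D),\quad 1\le i\le n,$$
with all variables independent. Only $\sigma$ and $k$ vary with $n$. Let $N_i$ be the list of the $k$ nearest neighbors of $X_i$, with ties broken by index, and let $H_i$ be the distance to the last of them. Put $L=\sqrt{2\log n}$.

**Definition 3.1** (Gate). A *gate* is a continuous symmetric function $\Psi$ on $[0,\infty)^2$ that is nondecreasing in each argument, homogeneous of degree one, and lies between $\min$ and $\max$. We require a number $\lambda>0$ with $\Psi(\lambda,1+\lambda)=1$, such that $\Psi$ is $C^1$ near $(\lambda,1+\lambda)$ with partial derivatives $\Psi_1>0$ and $\Psi_2\ge0$ at that point. Set
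$$\alpha=1+2/\lambda,\qquad \gamma=1+\Psi_1,\qquad \theta=\Psi_1/(\Psi_1+\Psi_2).$$

| Gate | $\lambda$ | $1/\alpha$ | $\gamma$ | $\theta$ |
|---|---|---|---|---|
| minimum (mutual $k$NN) | $1$ | $1/3$ | $2$ | $1$ |
| geometric mean (MBC) | $1/\varphi$ | $\sqrt5-2$ | $1+\varphi/2$ | $\varphi/\sqrt5$ |
| arithmetic mean | $1/2$ | $1/5$ | $3/2$ | $1/2$ |

The definition implies that, for $a\ge0$ and $r>0$,
$$\Psi(a,a+r)-r\ \text{ has the same sign as }\ a-\lambda r. \tag{1}$$

The graph $G_k$ joins $i$ and $j$ when $\|X_i-X_j\|\le\Psi(H_i,H_j)$. Its subgraph $G_k^\triangle$ also requires *triangle support*, $|N_i\cap N_j|\ge2$. Both graphs increase with $k$. Let $\widehat K(k)$ count the components of any graph between them. This allows for MBC's rescue step, which restores only edges that passed the gate. The *critical degree* is
$$k_c=\min\{k:\widehat K(k)\le K\}.$$

### 3.1 THE WORST-CASE LAW

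**Theorem 3.2** (Degree needed under unknown noise). *Define*
$$Q=(1+\lambda)^{1+d/2}\left(\frac{\lambda^\theta(1+\lambda)^{1-\theta}}{\gamma}\right)^{\frac{D-1}2}\left(\frac{2+\lambda}{1+\lambda}\right)^{\frac{\theta(c-1)}2},\qquad C_\star=\frac{\Gamma(1+\alpha)}{\Gamma(c/2)}\,Q^\alpha .$$
*As $n\to\infty$, uniformly in $1\le k<n$,*
$$\sup_{\sigma\ge0}\ \Pr\big(\widehat K(k)>K\big)=1-\exp\left(-C_\star\,\frac{n(\log n)^{c/2-1}}{k^\alpha}\right)+o(1).$$
*The supremum is attained up to $o(1)$ at $\sigma=n^{-(1-b_\star^2)/d}$, where $b_\star=(1+\lambda)/(2+\lambda)$.*

*Remark 3.3* (Scaling of the threshold). For fixed $\delta\in(0,1)$, the smallest degree with failure probability at most $\delta$ at every noise level is asymptotic to
$$\left(\frac{C_\star\,n(\log n)^{c/2-1}}{-\log(1-\delta)}\right)^{1/\alpha}. \tag{2}$$
Volume, reach, $K$ and $q$ do not appear. The clean fill distance is $h=n^{-1/d+o(1)}$, so the worst noise is $h^{1/\varphi+o(1)}$ for MBC and $h^{5/9+o(1)}$ for the mutual graph.

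**Proof sketch.** Measure distance from $\mathcal M$ in units of $\sigma L$, and suppose that a patch of width $\sigma$ receives $n^{b^2}$ points. The cloud ends locally at height $b$, but the highest point of the whole sample has height $1$. A ball descending from above collects $n^\kappa$ points when it reaches height $u=\sqrt{b^2-\kappa}$. By (1), the highest point is attached when $b-u>\lambda(1-b)$. Maximizing the resulting $\kappa$ over $b$ gives $1/\alpha$. The constant requires the radii to precision $o(\sigma/L)$. The density $q$ drops out because the threshold is stationary in the local sampling rate at the worst noise level. Full proofs are in Appendix A.

### 3.2 RESOLVING THE CRITERION BY NOISE LEVEL

**Definition 3.4** (Noise index). Put $m=n\min(\sigma,1)^d$. A sequence of noise levels has *index* $b\in[0,1]$ if $\log\max(m,1)/\log n\to b^2$.

**Theorem 3.5** (Noise profile). *Suppose the noise has index $b$, and put*
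$$\kappa(b)=b^2-\big((1+\lambda)b-\lambda\big)_+^2 .$$

*(i) $\log k_c/\log n\to\kappa(b)$ in probability.*

*(ii) If $k=n^{\kappa+o(1)}$ with $0<\kappa<\kappa(b)$, then $\log\widehat K(k)/\log n\to1-t_*^2>0$ in probability, where $t_*=b+\big(b-\sqrt{b^2-\kappa}\big)/\lambda$.*

Since $\kappa(0)=\kappa(1)=0$, reducing the noise can increase the critical degree polynomially.

**Theorem 3.6** (Limit laws). *Suppose $\lambda/(1+\lambda)<b<1$ and $k=n^{\kappa(b)+o(1)}$. Put $u=(1+\lambda)b-\lambda$. For $p\in\mathcal M$, define*
$$B_p=\sqrt{2\log\frac{mq(p)}{L}},\qquad U_p=\sqrt{B_p^2-2\log k},\qquad T_p=\frac{(1+\lambda)B_p-U_p}{\lambda}.$$
*With the explicit constant $C_b$ in (7), let*
$$\Lambda_n(k)=C_b\,n(\log n)^{c/2-1}\int e^{-T_p^2/2}\,\mu(dp).$$

*(i) If $\Lambda_n(k)\to\Lambda\in[0,\infty)$, then $\widehat K(k)-K$ converges in law to $\mathrm{Poisson}(\Lambda)$.*

*(ii) There are real numbers $k_n=n^{\kappa(b)+o(1)}$ with $\Lambda_n(k_n)=1$, and $\Pr(k_c\le xk_n)\to\exp(-x^{-1/(\lambda u)})$ for every $x>0$.*

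Fixed noise has index $1$. There the same number $\lambda$ governs a power of $\log n$.

**Theorem 3.7** (Fixed noise). *Fix $\sigma>0$. In this theorem, $\mu$ may be any compactly supported probability measure on $\mathbb R^D$, and $K\ge1$ any fixed integer. If $\lambda(D-1)>1$, then*
$$\log k_c/\log\log n\to\lambda(D-1)\quad\text{in probability}.$$
*Moreover, $\widehat K(k)\to\infty$ in probability if $k\le(\log n)^{\lambda(D-1)-\epsilon}$ for some fixed $\epsilon>0$.*

For MBC on spherical Gaussian blobs of equal variance in dimension $D\ge3$, the threshold is therefore $(\log n)^{(D-1)/\varphi+o(1)}$.

## 4 CONSEQUENCES FOR THE BRACKET

MBC lets the degree vary between points. Radii and neighbor lists increase with the degree, so a graph built with degrees in $[k_-,k_+]$ lies between $G^\triangle_{k_-}$ and $G_{k_+}$. The defaults in OCT give $k_+=O(\log n)$. We apply the graph construction in the given coordinates, without standardization or PCA.

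**Corollary 4.1** (Divergence and collapse of the bracket). *Suppose both ends of the bracket use degrees in $[k_-,k_+]$. Each conclusion below holds with probability tending to one.*

*(i) If $0<b<1$ and $k_+=n^{o(1)}$, both ends exceed $n^{1-b^2-\epsilon}$, for any fixed $\epsilon>0$.*

*(ii) If $k_-\gg(n(\log n)^{c/2-1})^{1/\alpha}$, $k_+=o(n)$ and $\sigma\sqrt{\log n}\to0$, the bracket is $[K,K]$.*

*Proof.* For (i), use monotonicity and let $\kappa\downarrow0$ in Theorem 3.5(ii). For (ii), Theorem 3.2 gives at most $K$ components. Suppose $K>1$. All samples lie within $o(1)$ of $\mathcal M$, and the ball of radius $\Delta/2$ about each sample contains order $n$ samples. All edges therefore have length at most $\Delta/2$, and none joins different manifold components. ∎

In (i), $n^{1-b^2}=\sigma^{-d+o(1)}$. On this scale, the bracket counts at least one false cluster per patch of width $\sigma$.

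## 5 NUMERICAL VALUES

For a closed curve in the plane, $Q\approx1.374$ for the geometric mean and $Q=2$ for the minimum. At $n=10^6$ and $\delta=0.05$, formula (2) gives about $107$ and $522$ neighbors, respectively. The pilot degree $\lceil\log(4n/\delta)\rceil$ of OCT is $19$. These numbers evaluate a limit formula; we report no simulations and prove no convergence rate.

## 6 DISCUSSION

The results quantify an advantage of the geometric mean over mutuality: it lowers the worst-case exponent from $1/3$ to about $0.236$. A fixed slack lowers it further but cannot remove it. For $s\ge1$, the gate $\min\{\max(a,a'),s\sqrt{aa'}\}$ has $\lambda(1+\lambda)=s^{-2}$, so its exponent is still positive.

There is no conflict with the separation theorems of OCT, which concern edges between different components. Likewise, Kinger et al. (2026) develop a mutual-$k$NN version of MBC whose primary bracket is computed after pruning sparse points and discarding small components. Our lower bounds do not apply to that filtered count. They show why some such step is needed at logarithmic degree.

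**Limitations.** The dimensions are fixed, the manifold has no boundary, and the noise is isotropic Gaussian. Outside the interval in Theorem 3.6 we obtain exponents, but not limit laws. The results concern the number of components. Near the threshold the false clusters are single points, so they barely affect label-agreement scores.

## 7 CONCLUSION

Under Gaussian noise of unknown size, keeping clusters whole takes $n^{\sqrt5-2+o(1)}$ neighbors with the geometric-mean gate and $n^{1/3+o(1)}$ with mutual neighbors. In both cases the worst-case failure probability has an explicit limit that is independent of the shape of the manifold and of its sampling density.

## REFERENCES

- R. Adler, O. Bobrowski, S. Weinberger (2014). Crackle: the homology of noise. *Discrete Comput. Geom.* 52.
- P. Balister, B. Bollobás, A. Sarkar, M. Walters (2009). A critical constant for the $k$-nearest-neighbour model. *Adv. Appl. Probab.* 41.
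- N. Ball (2014). A strict undirected model for the $k$-nearest neighbour graph. arXiv:1406.0716.
- T. Berry, T. Sauer (2019). Consistent manifold representation for topological data analysis. *Found. Data Sci.* 1.
- S. Boucheron, O. Bousquet, G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- M. Brito, E. Chávez, A. Quiroz, J. Yukich (1997). Connectivity of the mutual $k$-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.* 35.
- K. Chaudhuri, S. Dasgupta, S. Kpotufe, U. von Luxburg (2014). Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.
- R. Jarvis, E. Patrick (1973). Clustering using a similarity measure based on shared near neighbors. *IEEE Trans. Comput.* C-22.
- S. Kinger, L. Dyballa, S. Zucker (2026). Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892.
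- M. Maier, M. Hein, U. von Luxburg (2009). Optimal construction of $k$-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.* 410.
- OCT. *One Cluster or Two? A Manifold-Based Approach.* Manuscript.
- M. Penrose (1998). Extremes for the minimal spanning tree on normally distributed points. *Adv. Appl. Probab.* 30.
- L. Zelnik-Manor, P. Perona (2004). Self-tuning spectral clustering. *NIPS* 17.

# A APPENDIX

## A.1 NOTATION AND LOCAL CONNECTIVITY

Write $\mathbb B(x,r)$ for an open ball and $\#A$ for the number of samples in $A$. Let $\nu(A)=\mathbb E\,\#A$, with density $f$ when $\sigma>0$. We write $H_x,N_x$ for the radius and list of a sample $x$. The symbol $L^{O(1)}$ denotes a factor between $L^{-C}$ and $L^C$, and "whp" means with probability tending to one. Upper bounds on $\widehat K$ are proved for $G_k^\triangle$, and lower bounds for $G_k$. All arguments also apply along subsequences.

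Our assumptions give $\mu(\mathbb B(x,r))\lesssim r^d$ for every $x$, and $\mu(\mathbb B(x,r))\gtrsim\min(r,1)^d$ for $x\in\mathcal M$.

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathsf S$, with probability at least $1-2\delta$, every member $A$ satisfies
$$|\#A-\nu(A)|\le2\sqrt{\max(\#A,\nu(A))\,\log(4\mathsf S(2n)/\delta)}.$$
Balls have polynomial shatter coefficient. Together with a Gaussian tail bound, this shows that the following event $\mathcal E$ holds whp:
$$\big|\sqrt{\#A}-\sqrt{\nu(A)}\big|\le C_DL\ \text{ for all balls }A,\qquad \max_i\|Z_i\|\le L+1. \tag{3}$$
On $\mathcal E$, balls of mass much larger than $L^2$ satisfy $\#A=(1+o(1))\nu(A)$.

**Lemma A.1** (Local cliques). *Let $\Omega\subset\mathbb R^D$ be connected and $\ell:\Omega\to(0,\infty)$ continuous. Suppose that $\#\mathbb B(z,\ell(z))\ge4$ and $\#\mathbb B(z,3\ell(z))\le k$ for every $z\in\Omega$. Then the samples in each $\mathbb B(z,\ell(z))$ are mutual neighbors, and the samples in the union of these balls lie in one component of $G_k^\triangle$.*

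*Proof.* If $x,y\in\mathbb B(z,\ell(z))$, the closed ball about $x$ through $y$ lies in $\mathbb B(z,3\ell(z))$. Hence $y\in N_x$, and likewise $x\in N_y$. The edge passes the gate because $\Psi\ge\min$, and two other samples of the ball support it. Each $z$ thus determines a component. This assignment is locally constant, since the balls are open and $\ell$ is continuous. It is therefore constant. ∎

**Lemma A.2** (A crude upper bound). *If $n^\epsilon\max(m,1)\le k<n$ for some fixed $\epsilon>0$, then $\widehat K(k)\le K$ whp.*

*Proof.* The hypothesis forces $\sigma<1$. Take $\ell=2\sigma L+(L^3/n)^{1/d}$. For $z\in\mathcal M$, we have $\nu(\mathbb B(z,\ell))\gtrsim L^3$ and $\nu(\mathbb B(z,3\ell))\lesssim n\ell^d=o(k)$. On $\mathcal E$, Lemma A.1 applies to each $\mathcal M_j$, and the balls cover the sample. ∎

## A.2 THE NOISE PROFILE

In Sections A.2 and A.3, the estimates assume $b>0$, and all coordinates are divided by $\sigma$. This leaves the graphs unchanged. The *height* of $x$ is the 1-Lipschitz function $w(x)=\operatorname{dist}(x,\mathcal M/\sigma)$. On $\mathcal E$, all samples have height at most $L+1$.

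**Lemma A.3** (Mass estimates). *The following estimates hold uniformly.*

*(a) For $w(x)\le10L$, we have $f(x)=L^{O(1)}me^{-w(x)^2/2}$ and $\|\nabla\log f(x)\|=O(L)$.*

*(b) For $w(x)\le2L$, $1\le r\le4L$ and $0\le S\le2L$,*
$$\nu(\mathbb B(x,r))=L^{O(1)}me^{-(w(x)-r)_+^2/2},\qquad \nu(\mathbb B(x,4L)\cap\{w\ge S\})\le L^{O(1)}me^{-S^2/2}.$$

*(c) Let $b<1$ and $y=p/\sigma+\xi+v$, where $p\in\mathcal M$, $\xi$ is tangent at $p$, $v$ is normal at $p$, and $\|\xi\|,\|v\|=O(L)$. Then*
$$w(y)=\|v\|+o(1/L),\qquad f(y)=(1+o(1))\,mq(p)(2\pi)^{-c/2}e^{-\|v\|^2/2}.$$

*(d) For $0<t\le1$, $\nu\{w\ge tL\}\le L^{O(1)}n^{1-t^2}$. If $b<1$ and $t$ is fixed, this mass is $n^{1-t^2+o(1)}$.*

*Proof.* Write $f(x)=n\,\mathbb E\phi(x-Y/\sigma)$, where $\phi$ is the standard Gaussian density. The point $Y/\sigma$ lies within $1/L$ of a nearest point to $x$ with probability $\gtrsim L^{-d}m/n$. It lies within $20L$ of $x$ with probability $\lesssim L^dm/n$. More distant points contribute $O(Ln^{-399})$ to both $f$ and $\nabla f$. These facts prove (a).

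Integrating (a) gives (b). For the lower bound, $\mathbb B(x,r)$ contains a ball of radius $1/L$ on which $w\le(w(x)-r)_++2/L$.

If $b<1$, then $\sigma$ is polynomially small. Within distance $O(L)$ of $p/\sigma$, the rescaled manifold is a graph over its tangent space, with displacement $O(\sigma L^2)$ and slope $O(\sigma L)$. On this piece $q=(1+o(1))q(p)$. Flattening the graph changes Gaussian exponents by $O(\sigma L^3)=o(1)$. Points beyond a sufficiently large multiple of $L$ contribute negligibly. Integration over the tangent space proves (c).

For (d), use $w(X_i)\le\|Z_i\|$. For the lower bound, (c) shows that when $\|Z_i\|\le2L$, the height is within $o(1)$ of the length of the normal part of $Z_i$. ∎

**Lemma A.4** (Attachment height). *Let $k=n^{\kappa+o(1)}$ with $0<\kappa<b^2$. Put $u=\sqrt{b^2-\kappa}$ and $t_*=b+(b-u)/\lambda$. On $\mathcal E$, uniformly over samples,*
$$H_x=(w(x)-uL)_++o(L). \tag{4}$$
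*In particular, all edges are shorter than $2L$. For every $\eta>0$ there is $\epsilon>0$ such that, on $\mathcal E$ and for large $n$:*

*(a) All samples of height at most $(t_*-\eta)L$ lie in $K$ "main" components of $G_k^\triangle$, one for each $\mathcal M_j$. These components may coincide.*

*(b) No edge of $G_k$ joins a sample of height at least $(t_*+\eta)L$ to one of height at most $(b+\epsilon)L$.*

*Proof.* Equation (4) follows from Lemma A.3(b) and (3).

For (a), let $\Omega_j$ be the set of points within $(b-\epsilon)L$ of $\mathcal M_j/\sigma$. It is connected. On it, $\ell(z)=(L^3/f(z))^{1/D}$ is polynomially small. By the gradient bound, the balls of radii $\ell(z)$ and $3\ell(z)$ have mass $\asymp L^3$. Lemma A.1 places all samples of $\Omega_j$ in one component.

Now let $x$ be a sample of height $tL$, where $b-\epsilon<t\le t_*-\eta$. Move from $x$ toward a nearest point of the manifold until reaching a point $z$ of height $(b-2\epsilon)L$. Put $r=t-b+2\epsilon$ and $a=b-2\epsilon-u$. Every sample $y\in\mathbb B(z,\ell(z))$ satisfies
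$$\|x-y\|=rL+o(L),\qquad H_y=aL+o(L),\qquad H_x=(a+r)L+o(L).$$
For small $\epsilon$, we have $a-\lambda r\ge\lambda\eta-2(1+\lambda)\epsilon>0$. By (1) and compactness of the range of $r$, the edge $xy$ passes the gate for large $n$. The other samples of that ball belong to $N_y$, and also to $N_x$ because $a>0$. Thus the edge has triangle support.

For (b), let $w(x)=tL\ge(t_*+\eta)L$ and $w(y)\le(b+\epsilon)L$. Put $r=t-b-\epsilon$ and $a=b+\epsilon-u$. Then $\|x-y\|\ge rL$, whereas $\Psi(H_y,H_x)\le L\Psi(a,a+r)+o(L)$. For small $\epsilon$, we have $a-\lambda r\le(1+\lambda)\epsilon-\lambda\eta<0$. Apply (1) again. ∎

**Proof of Theorem 3.5.** Suppose $0<\kappa<\kappa(b)$. Then $0<b<t_*<1$. Lemmas A.4(a) and A.3(d) give, whp,
$$\widehat K\le K+n^{1-(t_*-\eta)^2+o(1)}.$$
For small $\eta$, the number of samples above height $(t_*+\eta)L$ is binomial with mean $n^{1-(t_*+\eta)^2+o(1)}\to\infty$. Condition on the position of such a sample, of height at most $2L$. By Lemma A.3(b), the probability that another sample within $2L$ has height above $(b+\epsilon)L$ is at most $n^{b^2-(b+\epsilon)^2+o(1)}=o(1)$. Markov's inequality and Lemma A.4(b) show that, whp, all but a vanishing fraction of these high samples are isolated. Letting $\eta\downarrow0$ proves (ii).

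Monotonicity now gives the lower bound in (i), which is trivial when $\kappa(b)=0$. If $b\le\lambda/(1+\lambda)$, including $b=0$, Lemma A.2 gives the upper bound. Otherwise choose any $\kappa\in(\kappa(b),b^2)$. Then $t_*>1$, and Lemma A.4(a) covers every sample. ∎

## A.3 THE LIMIT LAWS

Assume the hypotheses of Theorem 3.6, so that $t_*=1$ and $b-u=\lambda(1-b)$. A point $x$ of height $T=O(L)$ has a unique nearest point $p/\sigma$ on the rescaled manifold. We call $p$ its *foot*. For $g>0$, define
$$\operatorname{Cap}(x;S,g)=\big\{y\in\mathbb B(x,2L):\ \|x-y\|-(T-w(y))\le g\,(w(y)-S)\big\}.$$
The left side of the inequality is nonnegative, so $w\ge S$ on the cap. When $g=1$ and $T-S<2L$, the cap is the closed ball of radius $T-S$. Put
$$J(t,s)=(2\pi)^{(d-1)/2}(t-s)^{(D-1)/2}s^{-d/2-1}t^{-(c-1)/2}. \tag{5}$$

**Lemma A.5** (Mass of a cap). *Fix $g>0$. If $T/L\to t$ and $S/L\to s$ with $0<s<t\le1$, then, uniformly in the foot and the normal direction,*
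$$\nu(\operatorname{Cap}(x;S,g))=(1+o(1))\,g^{(D-1)/2}J(t,s)\,\frac{mq(p)}L\,e^{-S^2/2}. \tag{6}$$
*The same formula holds for the part of the cap where $w\le S+1$.*

*Proof.* By Lemma A.3(b), the part above height $S+1$ is negligible. Use the coordinates of Lemma A.3(c). Replacing $w(y)$ by $\|v\|$ gives a set enclosed between caps whose parameters $S$ differ by $o(1/L)$, which does not affect (6).

Write $x=p/\sigma+Te$ and $v=\rho e'$, with $e,e'$ unit normal vectors and $\rho=S+z$. Then
$$\|x-y\|^2=\|\xi\|^2+(T-\rho)^2+T\rho\|e'-e\|^2.$$
For $0\le z\le1$, the slice of the cap at $\rho$ is therefore
$$\|\xi\|^2+T\rho\|e'-e\|^2\le2g(T-\rho)z+g^2z^2=(2+o(1))g(T-S)z.$$
Here $\|e'-e\|=O(L^{-1/2})$, so the unit sphere is asymptotically flat on the slice. With $\omega_j$ the volume of the unit $j$-ball, the slice has measure
$$(1+o(1))\,\omega_{D-1}\big(2g(T-S)z\big)^{(D-1)/2}(s/t)^{(c-1)/2}$$
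under $\rho^{c-1}d\xi\,de'$. This includes $c=1$, where $e'=e$. The density on the slice is
$$(1+o(1))\,mq(p)(2\pi)^{-c/2}e^{-S^2/2}e^{-(1+o(1))Sz}.$$
Integrate over $z$ and use $\omega_{D-1}\Gamma((D+1)/2)=\pi^{(D-1)/2}$. ∎

The constant in Theorem 3.6 is defined by
$$\begin{gathered}
\chi=\frac{1+\lambda}{\lambda b},\qquad \bar J=J(b,u)^\theta J(1,u)^{1-\theta},\\
\beta=\gamma^{(D-1)/2}J(1,b)\,\bar J^{-1/(\chi\lambda u)},\qquad C_b=\frac{\Gamma(1+\chi)}{\Gamma(c/2)}\,\beta^{-\chi}.
\end{gathered} \tag{7}$$

**Proof of Theorem 3.6.**

*Step 1: reduction to two layers.* Choose a deterministic sequence $\epsilon_n\to0$ slowly enough that:

- $\epsilon_n\ge1/L$, and the error in (4) is at most $\epsilon_nL$;
- on $\mathcal E$, all samples below height $(1-\epsilon_n)L$ belong to main components;
- $|B_p-bL|+|U_p-uL|+|T_p-L|\le\epsilon_nL/2$ for all $p$.

Define the outer and inner layers
$$\mathcal O=\{|w-L|\le\epsilon_nL\},\qquad \mathcal I=\{|w-bL|\le\sqrt{\epsilon_n}\,L\}.$$
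They are disjoint for large $n$, and $\nu(\mathcal O)\le L^{O(1)}n^{2\epsilon_n}=n^{o(1)}$. On $\mathcal E$, every sample outside $\mathcal O$ belongs to a main component. The main components are distinct even in $G_k$, because edges and heights are below $2L$, while the rescaled manifolds are $\Delta/\sigma\gg L$ apart.

We claim that, whp, every $G_k$-neighbor of an outer sample lies in $\mathcal I$. Consider pairs of samples within distance $2L$, one in $\mathcal O$ and the other above $\mathcal I$. Since $m=L^{O(1)}e^{B_p^2/2}$, their expected number is at most
$$L^{O(1)}n^{2\epsilon_n+(b+\epsilon_n)^2-(b+\sqrt{\epsilon_n})^2}=o(1).$$
If instead $x\in\mathcal O$ and $y$ lies below $\mathcal I$, their distance is at least $(1-b+\sqrt{\epsilon_n}-\epsilon_n)L$. But (4) gives
$$\Psi(H_y,H_x)\le L\Psi(b-u+\epsilon_n,\,1-u+2\epsilon_n)=(1-b+O(\epsilon_n))L.$$
This proves the claim.

Every edge from $x\in\mathcal O$ to $y\in\mathcal I$ has triangle support. Indeed, (4) shows that both $H_y$ and $H_x-\|x-y\|$ are at least $(b-u-o(1))L$. Both neighbor balls therefore contain $\mathbb B(y,(b-u)L/2)$, which holds polynomially many samples.

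Thus, whp, $\widehat K-K$ is the number of outer samples with no $G_k$-neighbor in $\mathcal I$.

*Step 2: precise radii.* Let $x\in\mathcal O$ be a sample with foot $p$ and height $T$, and let $y\in\mathcal I\cap\mathbb B(x,2L)$ be another sample. Their feet are $O(\sigma L)$ apart, so the values of $q$ there have ratio $1+o(1)$.

Fix $z\in\mathbb R$. By Lemma A.5, the ball about either sample that reaches down to height $U_p+z/L$ has mass $(1+o(1))kJ(t,u)e^{-uz}$. Here $t=1$ for $x$ and $t=b$ for $y$. Using (3) on either side of the value of $z$ that makes this mass equal to $k$, we obtain, uniformly,
$$H_y=w(y)-U_p-\frac{\log J(b,u)+o(1)}{uL},\qquad H_x=T-U_p-\frac{\log J(1,u)+o(1)}{uL}. \tag{8}$$

*Step 3: linearizing the gate.* Put $r=T-w(y)$ and $A=(1+\lambda)w(y)-\lambda T-U_p$. Then $r\asymp L$ and $A=o(L)$. Equation (8) reads
$$(H_y,H_x)=r(\lambda,1+\lambda)+\Big(A-\frac{\log J(b,u)}{uL},\ A-\frac{\log J(1,u)}{uL}\Big)+o(1/L).$$
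Euler's identity $\lambda\Psi_1+(1+\lambda)\Psi_2=1$ gives $(1+\lambda)(\Psi_1+\Psi_2)=\gamma$. Homogeneity and differentiability now yield
$$\Psi(H_y,H_x)=T-w(y)+\gamma\,(w(y)-S_x)+o\big(|w(y)-S_x|+1/L\big), \tag{9}$$
where
$$S_x=\frac1{1+\lambda}\Big(\lambda T+U_p+\frac{\log\bar J}{uL}\Big)=bL+O(\epsilon_nL).$$

Fix $0<\eta<1$, and define the deterministic sets
$$A^\pm(x)=\mathcal I\cap\operatorname{Cap}(x;\,S_x\mp\eta/L,\,\gamma\pm\eta).$$
An edge $xy$ forces $w(y)\ge S_x-o(1/L)$, by (9) and the inequality $\|x-y\|\ge T-w(y)$. It follows from (9) that every inner neighbor of $x$ lies in $A^+(x)$, and that every sample in $A^-(x)$ is a neighbor. Let $W^\pm$ count the outer samples $x$ for which $A^\pm(x)$ contains no sample. Then, whp,
$$W^+\le\widehat K-K\le W^-. \tag{10}$$

*Step 4: the mean.* Write $T=T_p+z/L$. Then
$$S_x-B_p=\frac{\lambda z+u^{-1}\log\bar J}{(1+\lambda)L},\qquad \frac{mq(p)}L=e^{B_p^2/2}.$$
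The layer $\mathcal I$ contains all heights in $[S_x-1,S_x+2]$. Lemma A.5 therefore gives, uniformly on $\mathcal O$,
$$\nu(A^\pm(x))=\beta^\pm e^{-z/\chi+o(1+|z|)},\qquad \beta^\pm=\beta\,(1\pm\eta/\gamma)^{(D-1)/2}e^{\pm b\eta}.$$
Normal coordinates on $\mathcal O$ have Jacobian $1+O(\sigma L)$. By Lemma A.3(c), the image of $\nu|_{\mathcal O}$ under $x\mapsto(p,T)$ is
$$(1+o(1))\,n\,\mu(dp)\,\frac{2^{1-c/2}}{\Gamma(c/2)}T^{c-1}e^{-T^2/2}dT=\frac{n(\log n)^{c/2-1}}{\Gamma(c/2)}e^{-T_p^2/2}e^{-z+o(1+|z|)}\mu(dp)\,dz.$$
The range of $z$ contains $[-L/2,L/2]$, and
$$\int_{\mathbb R}e^{-z}\exp(-\beta^\pm e^{-z/\chi})\,dz=\Gamma(1+\chi)(\beta^\pm)^{-\chi}.$$
With the error terms included, the integrand decays exponentially as $z\to\infty$ and doubly exponentially as $z\to-\infty$, uniformly in $p$ and large $n$. Dominated convergence gives
$$I^\pm:=\int_{\mathcal O}e^{-\nu(A^\pm(x))}\nu(dx)=(1+o(1))(\beta/\beta^\pm)^\chi\Lambda_n(k). \tag{11}$$

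*Step 5: Poisson convergence.* Since $\mathcal I\cap\mathcal O=\emptyset$, the $j$th factorial moment is
$$\mathbb E(W^\pm)_j=\frac{(n)_j}{n^j}\int_{\mathcal O^j}\Big(1-\frac1n\nu\Big(\bigcup_{i=1}^jA^\pm(x_i)\Big)\Big)^{n-j}d\nu^{\otimes j}.$$
Uniformly for $0\le v\le n$, we have $(1-v/n)^{n-j}=e^{-v}+O_j(1/n)$. The resulting error is $O_j(\nu(\mathcal O)^j/n)=o(1)$. By Lemma A.3(b), tuples containing two points less than $4L$ apart have total measure at most $n^{b^2-1+o(1)}=o(1)$. For every other tuple, the sets $A^\pm(x_i)$ are disjoint. Hence $\mathbb E(W^\pm)_j=(I^\pm)^j+o(1)$.

By (11) and the method of moments, $W^\pm$ converges in law to a Poisson variable of mean $(\beta/\beta^\pm)^\chi\Lambda$. Letting $\eta\downarrow0$ in (10) proves (i).

For (ii), regard $k$ as real. The function $\Lambda_n$ is continuous and decreasing. Moreover, $\log\Lambda_n(n^\kappa)/\log n\to1-t_*^2$, which changes sign at $\kappa(b)$. This gives $k_n$. Multiplying $k$ by a fixed $x$ changes $T_p$ by $(\log x+o(1))/(\lambda uL)$, uniformly in $p$. Thus $\Lambda_n(\lfloor xk_n\rfloor)\to x^{-1/(\lambda u)}$. Apply (i) to the increasing families $G_k$ and $G_k^\triangle$, whose critical degrees enclose $k_c$. ∎

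## A.4 PROOF OF THE WORST-CASE LAW

The function $\kappa$ increases on $[0,\lambda/(1+\lambda)]$. On the remaining interval,
$$\kappa(b)=1/\alpha-\lambda(2+\lambda)(b-b_\star)^2.$$
Its unique maximum is therefore $\kappa(b_\star)=1/\alpha$.

At $b=b_\star$, we have $(u,b,1)=(1,1+\lambda,2+\lambda)/(2+\lambda)$, $\chi=\alpha$ and $\chi\lambda u=1$. The function $J$ is homogeneous of degree $-1$. Substituting into (5) and (7) gives
$$\beta^{-1}=\frac{J(1+\lambda,1)^\theta J(2+\lambda,1)^{1-\theta}}{\gamma^{(D-1)/2}J(2+\lambda,1+\lambda)}=Q,\qquad C_{b_\star}=C_\star.$$
Expanding the squares and using $B_p^2-U_p^2=2\log k$ gives the identity
$$T_p^2=2\alpha\log k+\lambda^{-2}\big((1+\lambda)U_p-B_p\big)^2. \tag{12}$$

Fix $x>0$ and take $k=\big\lceil x\,(C_\star n(\log n)^{c/2-1})^{1/\alpha}\big\rceil$. Every sequence of noise levels has a subsequence with some index $b$. If $b\ne b_\star$, Theorem 3.5 gives $\Pr(\widehat K(k)>K)\to0$ along it. If $b=b_\star$, identity (12) gives $\Lambda_n(k)\le x^{-\alpha}$, and Theorem 3.6 applies along a further subsequence on which $\Lambda_n(k)$ converges. Consequently,
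$$\limsup_n\ \sup_\sigma\ \Pr(\widehat K(k)>K)\le1-e^{-x^{-\alpha}}.$$

For $\sigma=n^{-(1-b_\star^2)/d}$, we have, uniformly in $p$,
$$B_p=b_\star L+O\Big(\frac{\log L}L\Big),\qquad U_p=\frac{b_\star L}{1+\lambda}+O\Big(\frac{\log L}L\Big).$$
The last term in (12) tends to zero. Thus $\Lambda_n(k)\to x^{-\alpha}$, and the upper bound is attained.

For $G_k$ and $G_k^\triangle$, the failure probabilities and their suprema are monotone in $x$. Their limit is continuous and runs from $1$ to $0$, so the convergence is uniform in $x>0$, and hence in $k$. Intermediate graphs are enclosed between these two. This proves Theorem 3.2. ∎

## A.5 FIXED NOISE

Rescale so that $\sigma=1$, and let $\mu$ be supported in $\mathbb B(0,R)$. Differentiating the convolution gives $\|\nabla\log f(x)+x\|\le R$. Define the *depth* $g$, a length unit $\iota$, and a constant $g_0$ by
$$f(x)=L^{D+g(x)},\qquad \iota=(\log L)/L,\qquad g_0=2(D-1).$$
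For fixed $C$, the shell $\{|g|\le C\}$ lies at radius $L+O(1)$, and there $\nabla g=-(x/\|x\|+o(1))/\iota$. The depth decreases along rays outside $\mathbb B(0,R)$ and tends uniformly to infinity inside it. For fixed $s$ and large $n$, the set $\{g\ge s\}$ is therefore star-shaped.

Integration along rays and over balls gives
$$\nu\{g\le s\}=L^{s+g_0+o(1)},\qquad \nu(\mathbb B(x,r\iota))=L^{g(x)+r+o(1)},\qquad \nu(\mathbb B(x,1/L))\asymp L^{g(x)}. \tag{13}$$
The second estimate is uniform for $|g(x)|\le C$ and $1/C\le r\le C$. The third is uniform for $g(x)\ge-C$.

Fix a small $\epsilon>0$. By (13), whp all samples have depth at least $-g_0-\epsilon$. For $k=\lceil L^a\rceil$ with $a>2$, equations (3) and (13) then give, uniformly over samples,
$$H_x=\big((a-g(x))_++o(1)\big)\iota. \tag{14}$$
Note that $\lambda g_0>2$ by hypothesis.

*Connectivity when $a>\lambda g_0$.* Choose $2<a''<a'<a$. Lemma A.1, with $\Omega=\{g\ge a'\}$ and $\ell=(L^{a''}/f)^{1/D}=o(1/L)$, places all samples of $\Omega$ in one component.

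For any other sample $x$, put $r=\epsilon+(-g(x))_+$, and let $z$ be the point at distance $r\iota$ from $x$ toward the origin. Then $g(z)=g(x)_++\epsilon+o(1)$, so $\mathbb B(z,1/L)$ has mass at least $L^{\epsilon/2}$. The expected number of samples outside $\Omega$ is $L^{O(1)}$. Conditioning on each such sample and taking a union bound shows that, whp, all these balls contain at least three samples.

For a sample $y$ in this ball, (14) gives
$$\|x-y\|=(r+o(1))\iota,\qquad H_y=(a-g(z)+o(1))\iota,\qquad H_x=(a-g(z)+r+o(1))\iota.$$
For small $\epsilon$, the quantity $a-g(z)-\lambda r$ is bounded below by a positive constant. This uses $a>a'$ when $g(x)\ge0$, and $a>\lambda g_0$ otherwise. By (1), the edge $xy$ passes the gate. The other two samples support it, because $1/L=o(\iota)$. Each such step increases the depth by at least $\epsilon/2$, so repeated steps reach $\Omega$. Thus $G_k^\triangle$ is connected whp.

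*Isolation when $2<a<\lambda g_0$.* Whp there are $L^{\epsilon+o(1)}$ samples $x$ with $|g(x)+g_0|\le\epsilon$. By (14), all edges have length at most $C\iota$. The expected number of pairs consisting of such an $x$ and another sample within $C\iota$ of depth at most $-2\epsilon$ is at most $L^{-\epsilon+o(1)}$.

Hence, whp, any neighbor $y$ of any such $x$ has depth above $-2\epsilon$. The gradient estimate and (14) would then give
$$(g_0-4\epsilon)\iota\le\|x-y\|\le\Psi(a+3\epsilon,\,a+g_0+2\epsilon)\,\iota.$$
For small $\epsilon$ this is impossible, since $\Psi(a,a+g_0)<g_0$ by (1). All these samples are therefore isolated, and $\widehat K\to\infty$ in probability.

Since $L^{\lambda g_0}\asymp(\log n)^{\lambda(D-1)}$, monotonicity in $k$ completes the proof of Theorem 3.7. ∎
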